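\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\sump}{\sideset{}{'}\sum}

\begin{document}

\title{On the origin of ultrametricity: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parisi and Ricci-Tersenghi argued that replica equivalence and
separability imply ultrametricity. Panchenko later proved that replica
equivalence, in its probabilistic form (the Ghirlanda--Guerra
identities for any number of replicas), is sufficient by itself. We
give a short and elementary proof of this stronger theorem, valid for
any exchangeable, positive semidefinite array of overlaps that obeys
these identities, whatever the distribution of the overlap. The
representation theorem and the invariance principles on which the known
proof rests are replaced by a one-line recursion for the mean number of
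replicas that are far from all the others.
\end{abstract}

\section{Introduction}

In the hierarchical solution~\cite{PARISI,MPV} of the
Sherrington--Kirkpatrick model~\cite{SK} the equilibrium states are
arranged like the leaves of a tree: among the three overlaps of three
configurations, the two smallest are equal. This property,
ultrametricity, entered the theory as part of an Ansatz, and much work
has gone into deducing it from more basic principles.

One such principle is {\em replica equivalence}~\cite{PAR98}: no
replica can be told apart from the others. Its probabilistic content is
the family of identities of Ghirlanda and Guerra~\cite{GUERRA,GG}, and
it is closely related to the stochastic stability of Aizenman and
Contucci~\cite{AC}. A second principle is {\em separability}: the
overlap of two replicas determines all their mutual properties. The
main claim of Parisi and Ricci-Tersenghi~\cite{PRT} is that the two
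principles together imply ultrametricity. Their computation is carried
out for an overlap with three, four or five values, and it leaves open
some violations involving neighbouring values. They asked for an
argument that works directly in the continuum, and they suggested that
separability might be superfluous.

For an overlap with finitely many values, ultrametricity was proved by
Arguin and Aizenman~\cite{AA} from a form of stochastic stability, and
by Panchenko~\cite{PAN10,PAN11} and Talagrand~\cite{TAL} from the
Ghirlanda--Guerra identities. Panchenko~\cite{PAN13} then showed that
these identities imply ultrametricity in general. His proof is the
simplest one we know of for a general overlap distribution, with or
without separability, and it is the one to which recent accounts
refer~\cite{DM,CHA}. It has two parts. The first and longer part shows
that a replica can be duplicated. For this, the overlaps are
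represented by a random measure on a Hilbert space~\cite{DS}, which is
known to live on a sphere~\cite{PAN10}. The measure is shown to be
invariant under a family of changes of density, by controlling
derivatives of all orders. The invariance is extended to the weights of
a partition, and is finally applied with an arbitrarily strong change
of density. The second part is a short geometric argument on the
barycenters of the duplicates.

Our purpose is to show that the whole first part can be replaced by
counting. The identities give exactly the probability that one replica
stays far from all the others when new replicas are added. Among $M$
replicas this probability decays more slowly than $1/M$. Hence, with
positive probability, many replicas are isolated at the same time. They
are then far from one another, and they are the duplicates we need. The
proof uses only finitely many replicas at a time, and it invokes no
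external theorem.

It should be clear what is borrowed. The theorem without separability,
the strategy of duplication and the barycenter argument are
Panchenko's~\cite{PAN13}. Iterating the identities to compute a
probability of isolation is also standard (see Section~10
of~\cite{PAN14}). The new step is the derivation of duplication from
the mean number of isolated replicas.

Section~2 fixes the notation and Section~3 states the assumptions.
Section~4 contains the complete proof, and Section~5 some comments on
it. The two appendices are not needed for the proof. Appendix~I recalls
how replica equivalence is translated from the language of matrices
into that of probabilities. Appendix~II returns to the two low-order
equations solved in~\cite{PRT}, and recovers the conclusions drawn from
them there, for any finite number of overlap values, from a single
identity.

\section{The replica formalism}

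Take a system of $N$ Ising spins with quenched disorder $J$, and let
$\sigma^1,\sigma^2,\ldots$ be configurations drawn independently from
its Gibbs measure at fixed $J$. The overlaps of these real replicas are
\begin{equation}
q_{ab}=\frac1N\sum_{i=1}^N\sigma^a_i\sigma^b_i \quad .
\end{equation}
We are interested in their joint law, averaged over $J$, in the limit
$N\to\infty$ (along a subsequence if necessary). Two properties hold
for each $N$ and pass to the limit.
\begin{itemize}
\item {\em Exchangeability.} The law of $(q_{ab})_{a,b\ge1}$ is
unchanged by any permutation of finitely many replicas.
\item {\em Positivity.} Every finite block $(q_{ab})_{a,b\le m}$ is
symmetric and positive semidefinite, with $q_{aa}=1$. Equivalently,
$q_{ab}=e_a\cdot e_b$ for some unit vectors $e_1,\ldots,e_m$ in
$\mathbb{R}^m$.
\end{itemize}
We call {\em overlap array} any random array with these two properties.
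Self-overlaps smaller than one are covered too, because raising the
diagonal preserves positivity. We write $\Pr$ for probabilities and $P$
for the law of $q_{12}$. Nothing is assumed about $P$: it may be
discrete, continuous, or a mixture of the two.

The array is {\em ultrametric} if
\begin{equation}
\Pr\bigl(q_{12}\ge\min(q_{13},q_{23})\bigr)=1 \quad .
\label{UM}
\end{equation}
By exchangeability the same then holds for any three distinct replicas.

\section{The assumptions}

In the algebraic approach the law of the overlaps is encoded in an
$n\times n$ matrix $Q$, with $n\to0$. Replica equivalence requires that
\begin{equation}
\sum_b f(Q_{ab}) \quad\mbox{is independent of $a$, for every function $f$.}
\label{RE}
\end{equation}
For real replicas this condition reads as follows (see Appendix~I). For
every $m\ge2$, every $a\le m$ and every Borel set $I$,
\begin{equation}
\Pr\bigl(q_{a,m+1}\in I \bigm| (q_{bc})_{b,c\le m}\bigr)
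=\frac1m\Bigl[P(I)+\sum_{b\le m,\ b\ne a}{\bf 1}(q_{ab}\in I)\Bigr] \quad .
\label{GG}
\end{equation}
These are the Ghirlanda--Guerra identities, and we take them as the
precise meaning of replica equivalence. The case $m=2$ is the first of
the Guerra relations used in~\cite{PRT}. In that paper replica
equivalence is also called stochastic stability. We avoid this name,
since it is used as well for the weaker identities of~\cite{AC}, about
which we claim nothing.

Separability requires that $Q_{ab}=Q_{cd}$ imply $M_{ab}=M_{cd}$ for
every matrix $M$ built covariantly from $Q$, such as
$M_{ab}=\sum_cQ_{ac}Q_{cb}$. We shall not need it, except in
Appendix~II.

\section{Results}

We prove the following statement.

\begin{quote}
{\bf Theorem.} {\em An overlap array that satisfies replica
equivalence, Eq.~(\ref{GG}), is ultrametric. In particular, replica
equivalence and separability together imply ultrametricity.}
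\end{quote}

We first show that a replica can be copied as many times as we like.
Then we copy two vertices of a forbidden triangle and find a
contradiction.

\subsection{Copying one replica}

Fix $\ell\ge1$ reference replicas $1,\ldots,\ell$ and a real number
$t$. Let $A(b)$ be a Borel condition on the overlaps among the
reference replicas and one further replica $b>\ell$, the same condition
for every $b$.

\begin{quote}
{\bf Lemma.} {\em Assume Eq.~(\ref{GG}). Suppose that $A(b)$ has
positive probability and implies $q_{ab}<t$ for all $a\le\ell$. Then,
for every $r\ge1$, with positive probability the replicas
$\ell+1,\ldots,\ell+r$ all satisfy $A$ and their mutual overlaps are
all smaller than $t$.}
\end{quote}

To prove it, put $x=\Pr(q_{12}<t)$. The hypothesis on $A$ gives $x>0$.
Add $M$ replicas $\ell+1,\ldots,\ell+M$ to the reference ones. Call one
of them {\em good} if it satisfies $A$ and its overlaps with all the
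other $\ell+M-1$ replicas are smaller than $t$. By exchangeability the
$M$ added replicas have the same probability $\pi_M$ of being good, and
$\pi_1=\Pr(A(\ell+1))>0$.

When one more replica is added, a good replica remains good if and only
if its overlap with the newcomer is smaller than $t$. We use
Eq.~(\ref{GG}) with $m=\ell+M$, $a=\ell+1$ and $I=(-\infty,t)$. If $a$
is good, all the $m-1$ indicators are equal to one. Since $\ell\ge1$,
\begin{equation}
\pi_{M+1}=\Bigl(1-\frac{1-x}{\ell+M}\Bigr)\,\pi_M
\ \ge\ \frac{M+x}{M+1}\,\pi_M \quad .
\label{REC}
\end{equation}
Thus the mean number $M\pi_M$ of good replicas gains at least a factor
$1+x/M$ at each step, and
\begin{equation}
M\pi_M\ \ge\ \pi_1\prod_{j=1}^{M-1}\Bigl(1+\frac xj\Bigr)
\ \longrightarrow\ \infty \qquad (M\to\infty) \quad ,
\label{MEAN}
\end{equation}
because the harmonic series diverges.

Choose $M$ with $M\pi_M\ge r$. With positive probability there are at
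least $r$ good replicas. Since there are finitely many sets of $r$
added replicas, one fixed set consists of good replicas with positive
probability. Good replicas satisfy $A$ and have mutual overlaps smaller
than $t$. By exchangeability we may take this set to be
$\{\ell+1,\ldots,\ell+r\}$, and the lemma is proved.

\subsection{Excluding the forbidden triangles}

What follows is the barycenter argument of~\cite{PAN13}, slightly
shortened. Suppose that Eq.~(\ref{UM}) fails. By the symmetry between
replicas 1 and 2, the event $q_{12}<q_{13}\le q_{23}$ has positive
probability. Every such triangle satisfies
\begin{equation}
q_{12}<\alpha<\beta<q_{13}<t \ ,\qquad t-\epsilon<q_{23}<t \ ,
\qquad\mbox{where}\quad \epsilon=\tfrac14(\beta-\alpha)^2 \ ,
\label{TRI}
\end{equation}
for some rational $\alpha,\beta,t$: choose first $\alpha$ and $\beta$,
and then $t$ just above $q_{23}$. There are countably many choices, so
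we can fix one for which Eq.~(\ref{TRI}) has positive probability. Note
that $t>-1$. Let $T(b,c)$ denote the condition (\ref{TRI}) with the
replicas 2 and 3 replaced by $b$ and $c$, and fix an integer
$r\ge2/\epsilon$.

We apply the lemma twice. First we copy replica 3, with 1 and 2 as
reference replicas and $T(2,c)$ as the condition on $c$. This condition
implies $q_{1c}<t$ and $q_{2c}<t$, as required. We obtain a fixed set
$C$ of $r$ replicas such that the condition
\[
\mbox{$T(b,c)$ for all $c\in C$,\quad and\quad
$q_{cc'}<t$ for all $c\ne c'$ in $C$}
\]
has positive probability for $b=2$. This new condition on $b$ implies
$q_{1b}<t$ and $q_{cb}<t$ for all $c\in C$. So, after relabelling, we
can copy replica 2 with $\{1\}\cup C$ as reference replicas. We obtain
a set $B$ of $r$ further replicas such that, with positive probability,
$T(b,c)$ holds for all $b\in B$ and $c\in C$, while the mutual overlaps
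inside $B$ and inside $C$ are smaller than $t$.

Take one realization of this event and write $q_{ab}=e_a\cdot e_b$ for
these $2r+1$ replicas. The barycenters $u=\frac1r\sum_{b\in B}e_b$ and
$v=\frac1r\sum_{c\in C}e_c$ satisfy
\begin{equation}
|u|^2,\ |v|^2\le t+\frac{1-t}{r}\le t+\frac2r \ ,\qquad
u\cdot v>t-\epsilon \ ,\qquad e_1\cdot(v-u)>\beta-\alpha \ .
\end{equation}
Since $e_1$ is a unit vector, the Schwarz inequality gives
\begin{equation}
4\epsilon=(\beta-\alpha)^2<|v-u|^2=|u|^2+|v|^2-2\,u\cdot v
<\frac4r+2\epsilon\le4\epsilon \quad .
\end{equation}
This contradiction proves the theorem.

\section{Conclusions}

Ultrametricity of an overlap array follows from the Ghirlanda--Guerra
identities through the recursion (\ref{REC}) and one Schwarz
inequality. Discrete and continuous overlap distributions are treated
in the same way, and no exceptional triangles survive. The identities
are used only once, for a half-line $I$ and on the event that all the
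indicators in Eq.~(\ref{GG}) are equal to one.

The count is easy because only one replica is required to be isolated.
The elementary proof of the discrete case in~\cite{PAN11} conditions
instead on all the mutual overlaps being below a threshold. There the
probability of that event is computed at the largest value of the
overlap, where the cluster structure is already known, and one descends
by induction on the number of values. The probability of isolating a
single replica is given by Eq.~(\ref{GG}) at every threshold, with no
knowledge of the geometry.

The product in Eq.~(\ref{MEAN}) grows like $M^x$. The same exponent $x$
appears in~\cite{PAN13} as the rate of decay of a bound under a strong
change of density. For $0<x<1$ it is also familiar from the
Poisson--Dirichlet weights of the hierarchical solution, for which of
order $M^x$ clusters are visited exactly once by $M$
replicas~\cite{PITMAN}. The point of the proof is that this growth can
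be established before the clusters are known to exist.

\section*{Appendix I}

We recall why Eq.~(\ref{GG}) is the probabilistic form of
Eq.~(\ref{RE}). This is a translation of the hypothesis, by the same
standard computation that gives the first cases in~\cite{PAR98,PRT}.

Let $F$ be a function of the overlaps among $m$ distinct replicas. The
replica formalism assigns to it the expectation obtained by setting
$n=0$ in
\begin{equation}
\lan F\ran_n=\frac{1}{n(n-1)\cdots(n-m+1)}
\sum_{a_1,\ldots,a_m\ {\rm distinct}}F\bigl((Q_{a_ia_j})_{i<j}\bigr) \quad .
\end{equation}
The diagonal of $Q$ is zero by convention, so Eq.~(\ref{RE}) says that
$\sum_{b\ne a_1}f(Q_{a_1b})=(n-1)\lan f(q_{12})\ran_n$ for every $a_1$.
We multiply this equality by $F$ and average over $a_1,\ldots,a_m$. The
index $b$ is either one of $a_2,\ldots,a_m$ or one of the $n-m$
remaining indices. Hence
\begin{equation}
\sum_{b=2}^m\lan F f(q_{1b})\ran_n+(n-m)\lan F f(q_{1,m+1})\ran_n
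=(n-1)\lan F\ran_n\lan f(q_{12})\ran_n \quad .
\end{equation}
At $n=0$ this becomes
\begin{equation}
m\,\lan F f(q_{1,m+1})\ran=\lan F\ran\lan f(q_{12})\ran
+\sum_{b=2}^m\lan F f(q_{1b})\ran \quad .
\end{equation}
As $F$ and $f$ are arbitrary, this is Eq.~(\ref{GG}) for $a=1$. The
other values of $a$ follow by exchangeability.

\section*{Appendix II}

The computation in~\cite{PRT} uses only two consequences of the
assumptions, which involve three and four replicas, and it makes no use
of positivity. We show here that its conclusions also have a short
proof from these two consequences alone.

Let the overlap take $k$ values, with probabilities $p_1,\ldots,p_k>0$
of sum one. Let $p_{ijl}\ge0$, symmetric in its indices, be the
probability that the three sides of a triangle take the values labelled
$i,j,l$. The first relation is Guerra's:
\begin{equation}
\sum_l p_{ijl}=\tfrac12\,p_ip_j+\tfrac12\,p_i\,\delta_{ij} \quad .
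\label{G}
\end{equation}
The second expresses separability. It gives the probability of a
quadrilateral with consecutive sides $i,j,g,h$:
\begin{equation}
3\,p_{ijgh}=\delta_{ih}\,\delta_{jg}\sum_lp_{ijl}
+2\sum_l\frac{p_{ijl}\,p_{ghl}}{p_l} \quad .
\label{SEP}
\end{equation}
A rotation of the quadrilateral gives $p_{ijji}=p_{iijj}$. For $i\ne j$
put $w_{ij}=2p_{iij}/(p_ip_j)$.

\begin{quote}
{\bf Proposition.} {\em Assume Eqs.~(\ref{G}) and (\ref{SEP}), and
$p_{ijji}=p_{iijj}$ for all $i\ne j$. Then, for distinct $i,j,l$,
\begin{equation}
p_{ijl}=0 \ ,\qquad w_{ij}+w_{ji}=1 \ ,\qquad w_{ij}\,w_{jl}\,w_{li}=0 \ .
\label{OUT}
\end{equation}
Moreover the labels can be renumbered so that $p_{jji}=0$ for all
$j>i$, except possibly for at most $\lfloor k/2\rfloor$ disjoint pairs
of consecutive labels.}
\end{quote}

The first equality in Eq.~(\ref{OUT}) excludes the scalene triangles.
The other two give the vanishing of the double-parenthesis symbol
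$((w_{il};w_{ij},w_{jl}))$ of~\cite{PRT}, which becomes
$w_{il}w_{lj}w_{ji}+w_{ij}w_{jl}w_{li}$.

For the proof fix $i\ne j$, let a prime denote a sum over $l\ne i,j$,
and put
\begin{gather*}
u=w_{ij} \ ,\qquad v=w_{ji} \ ,\qquad y_l=w_{il} \ ,\qquad z_l=w_{jl} \ ,\\
s=\frac{2}{p_ip_j}\sump_l p_{ijl} \ ,\qquad
S=\frac{4}{p_ip_j}\sump_l\frac{p_{ijl}^2}{p_l} \ .
\end{gather*}
Equation~(\ref{G}) gives $u+v+s=1$. As this holds for every pair, all
the $w$'s lie in $[0,1]$. The diagonal cases of Eq.~(\ref{G}) give
\[
\frac{2p_{iii}}{p_i}=1+p_i-p_ju-\sump_l p_ly_l \ ,\qquad
\frac{2p_{jjj}}{p_j}=1+p_j-p_iv-\sump_l p_lz_l \ .
\]
We compute $6(p_{ijji}-p_{iijj})/(p_ip_j)$ from Eq.~(\ref{SEP}),
substitute these two expressions, and use $u+v+s=1$ and $\sum_lp_l=1$:
\begin{align}
0&=1+p_ju^2+p_iv^2+S-v\,\frac{2p_{iii}}{p_i}-u\,\frac{2p_{jjj}}{p_j}
-\sump_l p_ly_lz_l \nonumber\\
&=S+s\,(1-p_iv-p_ju)+\sump_l p_l\,(uz_l+vy_l-y_lz_l) \nonumber\\
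&=S+s\Bigl[p_i(1-v)+p_j(1-u)+\sump_l p_l(1-y_lz_l)\Bigr] \nonumber\\
&\qquad +\sump_l p_l\bigl[uz_l(1-y_l)+vy_l(1-z_l)\bigr] \quad .
\end{align}
Every term in the last expression is non-negative, so every term
vanishes. From $S=0$ we get $p_{ijl}=0$, hence $s=0$ and
$w_{ij}+w_{ji}=1$, for every pair. Then $uz_l(1-y_l)=0$ reads
$w_{ij}w_{jl}w_{li}=0$. This proves Eq.~(\ref{OUT}).

Now draw an arrow $i\to j$ whenever $w_{ij}>0$. By Eq.~(\ref{OUT})
every pair carries at least one arrow, and there is no directed
triangle. If we keep one arrow for each pair we therefore get a linear
order, and we renumber the labels so that $i\to j$ whenever $i<j$. A
backward arrow $j\to i$ with $j\ge i+2$ would close the triangle
$i\to i+1\to j\to i$. Two backward arrows $i+2\to i+1\to i$ would form
a triangle with $i\to i+2$. So the backward arrows lie on disjoint
pairs of consecutive labels, and the proposition is proved.

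The renumbering cannot be avoided here, since the numerical values of
the overlap do not appear in Eqs.~(\ref{G}) and (\ref{SEP}). For an
overlap array that satisfies replica equivalence in full, the theorem
of Section~4 shows that the order is the natural one and that there are
no exceptional pairs.

\end{document}
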